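# Clustering Point Sets, One Cluster at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal P=\{P_1,\dots,P_m\}$ be point sets in $\mathbb R^d$ of total size $n$. We wish to place $k$ centers, and serve each set from a single center, so that the most expensive set is as cheap as possible. Hossain and Raichel (WADS 2025) studied two versions of this problem. When a set pays its largest distance to the center, they gave a 2-approximation in $O(dnk)$ time. When it pays the sum of its distances, they gave a polynomial time $(3+\varepsilon)$-approximation in the plane.

We derive both theorems from one counting observation and the triangle inequality. For the second, placing centers at centroids removes the need for approximate medians, bisector arrangements, and a weighted $k$-center subroutine. The shorter proof also gives ratio 2, in every dimension.

**2012 ACM Subject Classification** Theory of computation → Computational geometry

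**Keywords and phrases** Sets clustering, $k$-center, greedy algorithms, centroids

## 1 Introduction

The $k$-center problem asks for $k$ balls of smallest common radius that cover a given point set. Two classical methods achieve ratio 2. Gonzalez [5] repeatedly opens a center at the worst served point. Hochbaum and Shmoys [6] guess a radius and repeatedly open a center at an uncovered point. Unless P = NP, no polynomial time algorithm has a better ratio in general metrics [8], and none has ratio below about 1.82 in the Euclidean plane [4]. Both methods extend to weighted points, where Dyer and Frieze [3] obtained ratio 3 with the first and Plesník [9] obtained ratio 2 with the second.

### Sets Clustering

Xu and Xu [10] studied clustering in which the items are finite point sets that may not be split between centers. Hossain and Raichel [7] returned to this problem under several objectives. We reprove their lead result, Theorem 2, and their result with the longest proof, Theorem 20. In both cases theirs is the only earlier proof we know of. We do not treat their grid based scheme or their reductions to $k$-means and $k$-median.

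- **$k$-center:** Suppose a set pays its largest distance to its center. Theorem 2 of [7] says that a greedy algorithm has ratio 2, improving on the $1+\sqrt3$ of [10]. The proof there has two cases, according to whether every optimal center has a greedy center nearby. The second case combines a pigeonhole argument with a comparison of costs across rounds. Section 3 proves the same statement for the same algorithm, with no cases and no comparison of rounds.

- **Summed $k$-center:** Suppose a set pays the sum of its distances to its center. Theorem 20 of [7] gives ratio $3+\varepsilon$ in the plane, and here the simplification is much greater. That proof discretizes weighted $k$-center with an arrangement of Apollonius circles and calls a graph algorithm on the result. Together with approximate 1-medians this yields a $(5+\varepsilon)$-approximation, which then guides a search with a separate decision procedure. Section 4 keeps only the decision procedure and has it open centers at centroids. A one-line inequality gives ratio 2 in any dimension, and the radius can be read from an $m\times m$ table.

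Hossain and Raichel also ask for a faster algorithm for the summed objective. As a supplement, Section 4.1 obtains ratio 3 in $O(dnk)$ time.

Our proofs invoke no outside results, but their ingredients have a history. Counting the optimal clusters that have been covered is the usual analysis of the radius guessing method [6, 9]. Selecting the heaviest uncovered item is Plesník's rule [9], and [7] already applies it to sets. The bound on the distance to a centroid is a case of Jensen's inequality. Alipour and Jafari [2] used it to cluster uncertain points under a different objective, the expected maximum distance, and Alipour [1] combined it with greedy selection. Our contribution is to show that these ingredients suffice for both theorems, and that centroids give the decision procedure of [7] a better guarantee.

## 2 Setup

We use the notation of [7]. The input is a collection $\mathcal P=\{P_1,\dots,P_m\}$ of nonempty finite subsets of $\mathbb R^d$, with $n=\sum_i|P_i|$. Serving a set $P$ from a point $c$ has one of two costs:

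- $f_\infty(c,P)=\max_{p\in P}\|c-p\|$
- $f_1(c,P)=\sum_{p\in P}\|c-p\|$

For $\beta\in\{1,\infty\}$ and a finite set $C$ of centers, put
$$f_\beta(C,P)=\min_{c\in C}f_\beta(c,P),\qquad cost_{\infty,\beta}(C,\mathcal P)=\max_{P\in\mathcal P}f_\beta(C,P),$$
where $f_\beta(\emptyset,P)=\infty$. Let $opt_{\infty,\beta}(k,\mathcal P)$ be a set of $k$ centers of minimum cost, and write $r^*$ for that cost. A *$\gamma$-approximation* is a set of $k$ centers of cost at most $\gamma r^*$. Adding centers never raises the cost, so it is enough to find at most $k$. We may assume $k\le m$, since no solution needs more than $m$ centers. Running times refer to the real RAM with square roots.

For the analysis, assign each set to a center $o\in opt_{\infty,\beta}(k,\mathcal P)$ that serves it at cost at most $r^*$. This partitions $\mathcal P$ into at most $k$ *optimal clusters*.

Our algorithms start from $C=\emptyset$ and work in rounds, each of which selects a set and adds one center. Given a radius $r$, call $P$ *covered* if $f_\beta(C,P)\le r$ for the current $C$.

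▶ **Observation 1.** *Suppose that, as long as some set is uncovered, each round selects an uncovered set and ends with that set's whole optimal cluster covered. Then the cost after $k$ rounds is at most $r$.*

Indeed, covered sets stay covered, so each such round finishes a new optimal cluster, and there are at most $k$ of them.

## 3 k-center Sets Clustering

The following is the algorithm of [7]. All sets tie in the first round, so the initial choice is arbitrary.

**Algorithm 1** **greedy**$(k,\mathcal P)$.

```
C = ∅, and no set is marked
repeat k times
    select an unmarked set P maximizing f_∞(C, P)
    mark P and add any point of P to C
return C
```

▶ **Theorem 2** ([7, Theorem 2])**.** *In $O(dnk)$ time,* **greedy**$(k,\mathcal P)$ *computes a 2-approximation to $opt_{\infty,\infty}(k,\mathcal P)$.*

**Proof.** Take $r=2r^*$. Suppose a round adds $c\in P$, and let $o$ be the optimal center of $P$. Every point $q$ of every set assigned to $o$ satisfies
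$$\|c-q\|\le\|c-o\|+\|o-q\|\le 2r^*,$$
so the round covers the whole optimal cluster of $P$. In particular, marked sets are covered. Hence, if any set is uncovered, so is the most expensive unmarked set, and Observation 1 applies.

If we store $f_\infty(C,P)$ for each set, then selecting a set and updating these values takes $O(dn)$ time per round. ◀

▶ **Remark 3.** As in [7], the guarantee holds in every metric space, and also when centers must be input points. The proof is unchanged.

## 4 The Summed Variant of k-center Sets Clustering

We turn to $cost_{\infty,1}$. The proof above worked because any point of $P$ is close to the optimal center of $P$. For sums, the point with the corresponding property is the *centroid* $\bar p(P)=\frac1{|P|}\sum_{p\in P}p$.

▶ **Lemma 4.** *If $P$ and $Q$, possibly equal, lie in the same optimal cluster, then $f_1(\bar p(P),Q)\le\big(1+|Q|/|P|\big)\,r^*$.*

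**Proof.** Let $o$ be their optimal center. Since $\bar p(P)-o=\frac1{|P|}\sum_{p\in P}(p-o)$, two uses of the triangle inequality give
$$f_1(\bar p(P),Q)\le f_1(o,Q)+|Q|\cdot\|\bar p(P)-o\|\le f_1(o,Q)+\frac{|Q|}{|P|}f_1(o,P).$$
Both $f_1(o,Q)$ and $f_1(o,P)$ are at most $r^*$. ◀

Thus a centroid serves, at cost at most $2r^*$, every set of its optimal cluster that is no larger than its own set. We therefore take large sets first.

**Algorithm 2** **largestFirst**$(k,\mathcal P)$.

```
for each r in R = { f_1(p̄(P), Q) : P, Q ∈ 𝒫 } do
    C_r = ∅
    repeat k times
        if some set P has f_1(C_r, P) > r then
            select such a set with the most points
            add its centroid to C_r
return the set C_r of least cost
```

▶ **Theorem 5.** *For any dimension $d$,* **largestFirst**$(k,\mathcal P)$ *computes a 2-approximation to $opt_{\infty,1}(k,\mathcal P)$ in time polynomial in $n$ and $d$.*

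**Proof.** Let $r$ be the maximum of $f_1(\bar p(P),Q)$ over all $P,Q$, possibly equal, that share an optimal cluster and satisfy $|Q|\le|P|$. Then $r\in R$, and $r\le2r^*$ by Lemma 4.

Consider the iteration for this $r$. When a round selects $P$, every uncovered $Q$ in the optimal cluster of $P$ has $|Q|\le|P|$, and so becomes covered by the definition of $r$. By Observation 1, the cost of $C_r$ is at most $r\le2r^*$.

The table of all values $f_1(\bar p(P),Q)$ takes $O(dnm)$ time to compute. Given the table, each of the at most $m^2$ sets $C_r$ is built and evaluated in $O(mk)$ time. ◀

Taking $d=2$ gives Theorem 20 of [7], with $3+\varepsilon$ improved to 2.

▶ **Remark 6.** Exact square roots are not essential. For rational input, replace each table entry by a rational upper estimate within a factor $1+\eta$, and use the estimates throughout the algorithm. The same proof gives ratio $2(1+\eta)$ with polynomial bit complexity.

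### 4.1 Running Time Improvement

The loop over radii can be dropped if ratio 3 is enough. We use the selection rule of Dyer and Frieze [3] and, as in [1], open centers at centroids. Nothing above depends on this subsection.

**Algorithm 3** **greedyCentroid**$(k,\mathcal P)$.

```
select a set P with the most points, and let C = { p̄(P) }
repeat k − 1 times
    select a set P ∈ 𝒫 maximizing f_1(C, P)
    add p̄(P) to C
return C
```

▶ **Theorem 7.** *In $O(dnk)$ time,* **greedyCentroid**$(k,\mathcal P)$ *computes a 3-approximation to $opt_{\infty,1}(k,\mathcal P)$.*

**Proof.** Take $r=3r^*$, and consider a round that begins with some set uncovered. The selected set $P$ is then uncovered. Let $Q$ be any set with the same optimal center $o$ as $P$. By Lemma 4 and Observation 1, it suffices to show $|Q|\le2|P|$.

In the first round this follows from the choice of $P$. In a later round, let $\delta=f_1(C,P)>3r^*$. As $P$ is the most expensive set, some $c\in C$ satisfies $f_1(c,Q)\le\delta\le f_1(c,P)$. Summing the triangle inequality over $Q$, and then over $P$, gives
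$$|Q|\cdot\|c-o\|\le f_1(c,Q)+f_1(o,Q)\le\delta+r^*,$$
$$|P|\cdot\|c-o\|\ge f_1(c,P)-f_1(o,P)\ge\delta-r^*>0.$$
Therefore $|Q|/|P|\le(\delta+r^*)/(\delta-r^*)<2$.

As in Theorem 2, each round takes $O(dn)$ time. ◀

## References

1. Sharareh Alipour. Improved constant approximation factor algorithms for $k$-center problem for uncertain data. arXiv:1809.08549, 2018.
2. Sharareh Alipour and Amir Jafari. Improvements on the $k$-center problem for uncertain data. In *Proc. 37th ACM Symposium on Principles of Database Systems (PODS)*, pages 425–433, 2018.
3. M. E. Dyer and A. M. Frieze. A simple heuristic for the $p$-centre problem. *Operations Research Letters*, 3:285–288, 1985.
4. Tomás Feder and Daniel H. Greene. Optimal algorithms for approximate clustering. In *Proc. 20th ACM Symposium on Theory of Computing (STOC)*, pages 434–444, 1988.
5. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.
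6. D. S. Hochbaum and D. B. Shmoys. A best possible heuristic for the $k$-center problem. *Mathematics of Operations Research*, 10(2):180–184, 1985.
7. Md. Billal Hossain and Benjamin Raichel. Clustering point sets revisited. In *Proc. WADS 2025*, volume 349 of *LIPIcs*, article 38, 2025. doi:10.4230/LIPIcs.WADS.2025.38.
8. W. Hsu and G. L. Nemhauser. Easy and hard bottleneck location problems. *Discrete Applied Mathematics*, 1(3):209–215, 1979.
9. Ján Plesník. A heuristic for the $p$-center problem in graphs. *Discrete Applied Mathematics*, 17(3):263–268, 1987.
10. Guang Xu and Jinhui Xu. Efficient approximation algorithms for clustering point-sets. *Computational Geometry*, 43(1):59–66, 2010.
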